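\documentclass[12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\begin{frontmatter}

\title{Flatness of Infinite Order for Analytic Partial Differential Systems of Rank at Least Two: Generic Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work determines when the solutions of an irreducible analytic system of partial differential equations of rank at least two can be put, near a generic analytic solution, in one-to-one correspondence with arbitrary functions by formulas that involve no integration. The formulas are convergent series in the derivatives at the current point, and they act on perturbations that are small in a Gevrey class. Such flatness of infinite order holds if and only if the module of the linearized system is projective. The statement fails in rank one. As a consequence, a control-affine system with two or more bracket-generating analytic control fields, for instance those of the chained form, is generically flat of infinite order for every analytic drift. The drift may be a nonlinear differential operator in space variables, the controls being distributed. The results are applied to free isometric immersions and to generic solutions of the vacuum Einstein constraints.
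\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\dot z=f(z)+g_1(z)u_1+g_2(z)u_2$ be a control system with two inputs. Silveira, Pereira da Silva and Rouchon \cite{SPR} proved that it is feedback equivalent to a certain triangular form exactly when two conditions hold. The first one, due to Murray \cite{Mur}, says that $g_1,g_2$ can be put in chained form. The second one says that the drift $f$ is compatible with that form. Away from some singular values of the control the triangular form is flat in the sense of \cite{FLMR}, and it is suggested in \cite{SPR} that it could lead to steering methods for systems with drift. More general triangular forms have been studied since \cite{LNR,GKS,HGS}. In all of them the equations can be solved one after the other for the next state.

No such procedure is available, in general, once the state also depends on space variables $\xi$ and the drift is a differential operator:
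\begin{equation}\label{dcs}
 \partial_t z=f(t,\xi,z,\partial_\xi z,\dots,\partial_\xi^r z)+\sum_{i=1}^m g_i(z)\,u_i(t,\xi),\qquad z\in\RR^n .
\end{equation}
One of the results below is that, for analytic data, the first condition of \cite{SPR} still gives a generic parametrization of the trajectories of \eqref{dcs}, whatever $f$ may be. The price is that infinitely many derivatives are used.

This follows from a theorem on arbitrary analytic systems
\begin{equation}\label{pde}
 F(x,w,\partial w,\dots,\partial^r w)=0,\qquad x\in\RR^N,\quad w\in\RR^p,\quad F=(F_1,\dots,F_q).
\end{equation}
Roughly speaking, \eqref{pde} is \emph{flat of infinite order} along an analytic solution $\bar w$ if there are mutually inverse formulas $y=Y(w)$ and $w=\Phi(y)$ between the solutions near $\bar w$ and arbitrary small functions $y=(y_1,\dots,y_m)$. Here $Y$ and $\Phi$ are power series in the derivatives of their argument at the point $x$, with coefficients depending on $x$. They converge on a small ball of every Gevrey class. Such balls contain functions with compact support, so solutions can be cut and glued through $y$. The precise notion is Definition~\ref{def}. The following is proved.
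\begin{enumerate}[i)]
\item Suppose that the linearization of \eqref{pde} is flat in the ordinary sense with $m\geq2$ flat outputs, by means of operators that depend analytically on the solution near $\bar w$. Then \eqref{pde} is flat of infinite order along $\bar w$ (Theorem~\ref{local}).
\item Suppose that \eqref{pde} is irreducible and that the module of its linearization has rank $m\geq2$. Along generic analytic solutions, \eqref{pde} is flat of infinite order if and only if this module is projective (Theorem~\ref{generic}). This is false for $m=1$ (Proposition~\ref{rankone}).
\item If $m\geq 2$ and the $g_i$ are bracket generating, then the analytic system \eqref{dcs} is flat of infinite order along generic analytic trajectories, for every $f$ (Corollary~\ref{control}).
\end{enumerate}
The case $N=1$ is included, but the main concern is $N\geq2$. There projectivity is strictly stronger than absence of torsion, which is the usual algebraic notion of controllability \cite{PQ}.

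Several lines of earlier work are related to these results. Firstly, for linear systems flatness means that a module is free \cite{PQ,QR}, and Stafford \cite{Sta} proved that projective modules of rank at least two over the Weyl algebras are free. Item ii) is a nonlinear counterpart of his theorem. Secondly, for nonlinear ordinary systems, flatness amounts to finding an invertible operator that turns a basis of the linearized module into exact forms \cite{AMP}. At finite order this problem has obstructions, such as the ruled manifold criterion \cite{Slu,Rou}. The closest precedent known to the author is \cite{ABP}, where part of these equations is studied, for $N=1$ and without convergence, in formal series of infinitely many variables. Thirdly, series in the derivatives of a Gevrey function are a standard tool in boundary control \cite{LMR,LR}. There they solve a determined equation from Cauchy data. Lastly, the implicit function theorem of Nash and Gromov \cite{Nash,Gro} solves \eqref{pde} in the smooth class when the linearization has a differential right inverse, and such inverses have been used in control \cite{CL}. That theorem relies on smoothing operators, so the value of the solution at a point depends on the data in a ball. The formulas obtained here depend only on the jet at the point, and they give each nearby solution exactly once.

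The construction may be summarized as follows. A basis of the linearized module is made exact by a Newton iteration, with convergence estimates in the manner of \cite{Mos}. Every correction must be invertible, so it is built from shears, as in the theory of Anders\'en and Lempert \cite{AL}. This is where $m\geq 2$ is needed. A plain iteration would produce derivatives of order proportional to $d$ in the terms of degree $d$, which is too much for convergence on Gevrey functions. An integration by parts before each step brings this order down to $O(d^\gamma)$ with $\gamma<1$. That estimate is the central point of the paper.

Section~\ref{prelim} introduces the series and their norms. Section~\ref{linear} collects facts on linear systems. Section~\ref{main} proves the results above and ends with two examples.

\section{Mathematical Preliminaries}\label{prelim}

Let $\Omega\subset\RR^N$ be a compact box with nonempty interior and $\cO$ the ring of real analytic functions defined near $\Omega$. Let $\Omega_\rho$ be the union of the complex polydiscs of radius $\rho$ centered at points of $\Omega$. The reference solution $\bar w$ is analytic near $\Omega$. After a translation of $w$, one assumes that $\bar w=0$.

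The jet variable $w_{i,\alpha}$ stands for $\partial^\alpha w_i$, and $D_1,\dots,D_N$ are the total derivatives. A \emph{term} is an expression $c(x)\mu D^\alpha$, where $0\neq c\in\cO$ and $\mu$ is a monomial in the jet variables. Three integers are attached to it:
\begin{itemize}
\item its \emph{degree} $d$, the number of factors of $\mu$;
\item its \emph{height} $h$, the largest $|\beta|$ such that some $w_{i,\beta}$ divides $\mu$ (with $h=0$ if $\mu=1$);
\item its \emph{order} $j=|\alpha|$.
\end{itemize}
An \emph{operator} is a formal sum with finitely many terms of each degree, or a matrix of such sums. A \emph{series} is a formal sum of the same kind without the factors $D^\alpha$. Operators act on series and are multiplied by the Leibniz rule. Note that each $D_i$ preserves the degree. One writes $[A]_{<n}$ for the part of $A$ of degree less than $n$, and $O(n)$ for anything of degree at least $n$. The linearization of a series $f$ is the row operator $f'$ with entries $\sum_\alpha(\partial f/\partial w_{i,\alpha})D^\alpha$. If $\Phi=O(1)$, then $f\circ\Phi$ is obtained by substituting $D^\alpha\Phi_i$ for $w_{i,\alpha}$, and likewise for the coefficients of an operator.

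Let $\cA$ be the ring of analytic functions of $x$ and finitely many jet variables, defined near $\Omega\times\{0\}$. Its elements are regarded as series, and $\cA[D]$ is the ring of differential operators of finite order over $\cA$. Put $L=F'$. Denote by $[F]$ the ideal of $\cA$ generated by the $D^\alpha F_i$. Denote by $J$ the closure, for the filtration by degree, of the ideal that they generate among all series.

For $s\geq1$ and $0<\rho,\delta\leq1$, define
\[
 \|c\mu D^\alpha\|_{s,\rho,\delta}=\sup_{\Omega_\rho}|c|\prod_{w_{i,\beta}\text{ factor of }\mu}\delta\rho\,|\beta|!^{\,s}.
\]
The norm of a series or operator is the sum of the norms of all its terms. Indices that are fixed are omitted. The norm is submultiplicative on series. Hence, if $\rho\le\rho_*$ and $\|D^\alpha\Phi_i\|_{s,\rho,\delta}\leq\delta_*\rho_*|\alpha|!^{s_*}$ for all $i,\alpha$, then
\begin{equation}\label{subst}
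 \|f\circ\Phi\|_{s,\rho,\delta}\leq\|f\|_{s_*,\rho_*,\delta_*}.
\end{equation}
A series or operator is \emph{admissible} if
\begin{enumerate}[a)]
\item its terms satisfy $h+j\leq C(d+1)^\gamma$ for some $C$ and some $\gamma<1$;
\item for every $s\geq1$, its norm is finite for some $\rho,\delta$.
\end{enumerate}
The elements of $\cA[D]$ are admissible. In the sequel, $C$ denotes constants that may depend on $s$ and on the data, but not on $\alpha$, on $\delta$ or on the step $k$ of an iteration.

\begin{proposition}\label{est}
Let $0<\rho'<\rho\le 1$ and $\kappa=\rho-\rho'$.
\begin{enumerate}[1)]
\item If the series $f$ has height at most $h$ and $j=|\alpha|$, then
\[
 \|D^\alpha f\|_{\rho'}\leq\big(2(h+j)^{s+1}/\kappa\big)^j\|f\|_\rho\leq C\,j!^{\,s+4}e^{(s+1)h+2/\sqrt\kappa}\|f\|_\rho .
\]
\item If all terms of $A$ and $B$ satisfy $h+j\leq H$, where $H\geq1$, then
\[
 \|AB\|_{\rho'}\leq\big(4(2H)^{s+1}/\kappa\big)^H\|A\|_\rho\|B\|_\rho .
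\]
\item Products of admissible operators are admissible, and admissible operators preserve admissible series. If $f=O(1)$ is an admissible series, then for each $s$ there is $\rho$ such that $\|D^\alpha f\|_{s,\rho,\delta}\leq C\delta|\alpha|!^{s+4}$ for all $\alpha$ and all small $\delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Cauchy's inequality and the bound $d(\rho'/\rho)^d\leq1/\kappa$ give $\|D_if\|_{\rho'}\leq2(h+1)^s\kappa^{-1}\|f\|_\rho$. Apply this $j$ times with $\kappa/j$ in place of $\kappa$. The second inequality in 1) follows from $(h+j)^j\leq j!\,e^{h+j}$ and $\kappa^{-j}\leq j!^2e^{2/\sqrt\kappa}$. Item 2) follows from 1) and the Leibniz rule. For 3), apply 1) and 2) to homogeneous parts. The losses in degree $d$ are at most $Ce^{Cd}$, and they are absorbed by decreasing $\delta$.
\end{proof}

A smooth function $w$ on an open subset of $\Omega$ is \emph{$(s,\varepsilon)$-small} if $|\partial^\alpha w_i|\leq\varepsilon|\alpha|!^s$ for all $i,\alpha$. Let $f=O(1)$ be admissible and $\varepsilon$ small enough. By item 3), $f(w)$ converges absolutely together with all its derivatives, and it is $(s+4,C\varepsilon)$-small. By \eqref{subst}, formal identities between composites of admissible series remain true after evaluation on small functions.

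\begin{definition}\label{def}
System \eqref{pde} is \emph{flat of infinite order} along $\bar w=0$, with $m$ flat outputs, if there are admissible series $Y=O(1)$ in $w$ and $\Phi=O(1)$ in $y=(y_1,\dots,y_m)$ such that
\begin{enumerate}[1)]
\item $F\circ\Phi=0$, $Y\circ\Phi=y$ and $\Phi\circ Y\equiv w$ modulo $J$;
\item for each $s$ there is $\varepsilon>0$ such that $\Phi(Y(w))=w$ for every $(s,\varepsilon)$-small solution $w$ on any open subset of $\Omega$.
\end{enumerate}
\end{definition}

\begin{remark}\label{steer}
Thus every small $y$ gives a solution $\Phi(y)$, from which $y$ is recovered, and every small solution arises in this way. Let $\chi$ be a Gevrey cut-off function and $w^1,w^2$ sufficiently small solutions. Then
\[
 \Phi\big(\chi Y(w^1)+(1-\chi)Y(w^2)\big)
\]
is a solution. It equals $w^1$ in the interior of $\{\chi=1\}$ and $w^2$ in the interior of $\{\chi=0\}$. For \eqref{dcs} and $\chi=\chi(t)$, this steers one trajectory exactly onto another. No boundary conditions are imposed, and the evolution equation need not be well posed.
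\end{remark}

\section{Known Results for Linear Systems}\label{linear}

In this section, $K$ is a field with commuting derivations $D_1,\dots,D_N$ that contains $\RR[x_1,\dots,x_N]$, on which $D_i=\partial/\partial x_i$. Put $\cD=K[D]$. Modules are finitely generated left modules, and matrices act on rows by right multiplication. The formal adjoint $A\mapsto A^*$ reverses products.

\begin{theorem}[see \cite{MR,PQ}]\label{syz}
The ring $\cD$ is a Noetherian domain, and every $\cD$-module has a finite free resolution. Hence projective modules are stably free, and a module $\cM$ that is not projective has $\mathrm{Ext}^i(\cM,\cD)\neq0$ for some $i\geq1$.
\end{theorem}

The next result is due to Stafford for the Weyl algebras \cite{Sta}. A proof is included because it is needed over an arbitrary $K$.

\begin{theorem}\label{stafford}
A projective $\cD$-module of rank at least two is free.
\end{theorem}
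\begin{proof}
Let $n\geq3$ and $\cD a_1+\dots+\cD a_n=\cD$. One first finds polynomials $\lambda_i(x)$ such that the $a_i+\lambda_ia_n$, $i<n$, generate the same left ideal. Take $\lambda_i=0$ for $i>2$, and treat $\lambda_1,\lambda_2$ as differential indeterminates, generating a field $K'$ over $K$.

Suppose that the quotient $\cN$ of $K'[D]$ by the left ideal of the $a_i+\lambda_ia_n$ is nonzero. Its symmetric algebra over $K'$ is a differential domain, in which the class $\varphi\neq0$ of $1$ satisfies $a_i\varphi+\lambda_ia_n\varphi=0$. If $a_n\varphi=0$, then all $a_i\varphi$ vanish and so $\varphi=0$. Hence $\lambda_i=-a_i\varphi/a_n\varphi$. Let $r$ bound the orders of the $a_i$. The derivatives of $\lambda_1,\lambda_2$ of order at most $j$ are $2\binom{j+N}{N}$ algebraically independent elements over $K$. They lie in a field generated over $K$ by $\binom{j+r+N}{N}$ elements, which is impossible for large $j$.

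Thus $1=\sum b_i(a_i+\lambda_ia_n)$ over $K'$. A common denominator of the $b_i$ is a nonzero differential polynomial in $\lambda_1,\lambda_2$. It is nonzero at some pair of real polynomials, because the derivatives of order at most $j$ of a polynomial of degree at most $j$ are related to its coefficients by an invertible matrix over $K$. Substituting this pair proves the claim.

Consequently, elementary operations carry $(a_1,\dots,a_n)^\top$ to a unit vector. By adjunction, the same holds for every right-invertible row of length $n\geq3$. So $\cM\oplus\cD\cong\cD^n$ with $n\geq3$ implies that $\cM$ is free. Theorem~\ref{syz} and induction on the number of free summands finish the proof.
\end{proof}

\begin{proposition}[generic freeness]\label{genfree}
Let $K$ be the fraction field of a differential domain $\cB$, and $A$ a matrix over $\cD$. There is a nonzero $\sigma\in\cB$ such that $A$ has entries in $\cB_\sigma[D]$, where $\cB_\sigma=\cB[1/\sigma]$, and its cokernel over that ring is a free $\cB_\sigma$-module.
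\end{proposition}
\begin{proof}
Take a monic Gr\"obner basis of the row module of $A$. Invert the denominators of $A$, of the basis, and of the operators expressing the basis in terms of the rows of $A$. By division, the standard monomials span the cokernel over $\cB_\sigma$. They are independent because they are independent over $K$.
\end{proof}

\section{Main Results}\label{main}

The proofs rest on three lemmas. For $\lambda\geq0$ and an operator $A$, put
\[
 R_\lambda(A)=\sup\,(j-\lambda d),\qquad S_\lambda(A)=\sup\,(h+j-\lambda d),
\]
where the suprema are over the terms of $A$. Clearly $R_\lambda\leq S_\lambda$. In the Leibniz rule, a derivative that falls on a coefficient lowers the order by one and raises the height of that coefficient by at most one. Therefore
\begin{equation}\label{prod}
\begin{split}
 R_\lambda(AB)&\leq R_\lambda(A)+R_\lambda(B),\\
 S_\lambda(AB)&\leq\max\{S_\lambda(A)+R_\lambda(B),\,R_\lambda(A)+S_\lambda(B)\}.
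\end{split}
\end{equation}

\begin{lemma}\label{parts}
Let $n\geq1$ and let $E$ be an operator with $p$ columns whose terms have degrees in $[n,2n)$. Then $E=\eta'+\Theta$, where $\eta=O(n+1)$ is a finite series, $\Theta$ has degrees in $[n,2n)$, and every term of $\Theta$ satisfies $j\leq h$. Moreover $S_\lambda(\eta'),S_\lambda(\Theta)\leq S_\lambda(E)$ for all $\lambda$. If $h+j\leq H$ on $E$, then $\eta$ has height at most $H$, and the norms of $\eta,\eta',\Theta$ are at most $3nH!^s\|E\|$.
\end{lemma}
\begin{proof}
Leave unchanged the terms with $j\leq h$. A term $c\mu D^\alpha$ in column $i$ with $j>h$ equals
\[
 (c\mu w_{i,\alpha})'-w_{i,\alpha}(c\mu)' .
\]
The second summand consists of at most $d$ terms, each of degree $d$, height $j$ and order at most $h$. The assertions follow.
\end{proof}

\begin{lemma}\label{shears}
Let $m\geq2$ and let $A$ be an $m\times m$ operator with finitely many terms. Then $A=Q_1+\dots+Q_{m^2}$ with $Q_\nu^2=0$ and $\|Q_\nu\|\leq C\|A\|$. Each term of $Q_\nu$ has the same monomial $\mu$ as some term of $A$, and its order exceeds the order of that term by at most one.
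\end{lemma}
\begin{proof}
Write the sum of the diagonal entries of $A$ as $a=\sum a_\alpha D^\alpha$, and put $b=-\sum a_\alpha D_1D^\alpha/(\alpha_1+1)$. Then $x_1b-bx_1=a$. With $e_i$ the unit columns, set
\[
 Q_1=(x_1e_1+e_2)\,b\,(e_1-x_1e_2)^\top .
\]
One has $Q_1^2=0$, and the diagonal entries of $\tilde A=A-Q_1$ add up to zero. For $2\leq i\leq m$, the matrix $Q_i=(e_i+e_1)\tilde A_{ii}(e_i-e_1)^\top$ has square zero. The matrix $\tilde A-\sum_{i=2}^m Q_i$ has zero diagonal, so it is a sum of $m^2-m$ matrices that each have a single off-diagonal entry.
\end{proof}

\begin{lemma}\label{kam}
Let $m\geq2$, and let $W$ and $T$ be matrices over $\cA[D]$ of sizes $m\times p$ and $p\times m$. There exist an admissible series $Y=O(1)$ and admissible operators $\Theta$ and $P$, where $P$ has an admissible inverse, such that
\begin{equation}\label{exact}
 Y'=PW+\Theta\,(TW-I).
\end{equation}
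\end{lemma}
\begin{proof}
\emph{Step 1: the iteration.} Put $U=TW-I$, $P_0=I$ and $Y_0=[W]_{<1}w$. At step $k\geq0$ the error is
\[
 E_k=P_kW+\sum_{i<k}\Theta_iU-Y_k' .
\]
One has $E_0=O(1)$. Assume that $E_k=O(2^k)$. Using Lemmas~\ref{parts} and~\ref{shears}, define
\begin{align*}
 [E_k]_{<2^{k+1}}&=\eta_k'+\Theta_k, & A_k&=[\Theta_kTP_k^{-1}]_{<2^{k+1}}=\textstyle\sum_\nu Q_{k,\nu},\\
 Y_{k+1}&=Y_k+\eta_k, & P_{k+1}&=(I-Q_{k,1})\cdots(I-Q_{k,m^2})P_k .
\end{align*}
Each factor $I-Q_{k,\nu}$ has the inverse $I+Q_{k,\nu}$. Modulo $O(2^{k+1})$, one has $P_{k+1}=P_k-\Theta_kT$, and hence
\[
 E_{k+1}=E_k-\Theta_kTW+\Theta_k(TW-I)-\eta_k'=0 .
\]
So the formal limits $Y=\lim Y_k$, $P^{\pm1}=\lim P_k^{\pm1}$ and $\Theta=\sum\Theta_k$ exist and satisfy \eqref{exact}.

\emph{Step 2: growth of the orders.} Let $c\geq1$ bound $h+j$ on the terms of $W,T,U$, and put $K_0=120c$. Choose an integer $\ell\geq1$, and then $\gamma\in[3/4,1)$, such that
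\begin{equation}\label{choice}
 4m^2(\ell+10)(9/10)^\ell\leq1/15,\qquad 2^{(\ell+1)(1-\gamma)}\leq16/15 .
\end{equation}
One shows by induction on $k$ that
\begin{equation}\label{claim}
 j+1\leq K_0d^\gamma\quad\text{for every term of }A_k .
\end{equation}
Fix $k$, assume \eqref{claim} at the earlier steps, and take $\lambda=K_02^{(k-\ell)(\gamma-1)}$. For $i<k$, the terms of $Q_{i,\nu}$ satisfy $2^i\leq d<2^{i+1}$ and $j\leq K_0d^\gamma$. Hence $R_\lambda(Q_{i,\nu})\leq0$ if $i\geq k-\ell$, and $R_\lambda(Q_{i,\nu})\leq K_02^{\gamma(i+1)}$ in any case. By \eqref{prod}, for $i\leq k$,
\[
 R_\lambda(P_i^{\pm1})\leq r_i:=m^2K_0\!\!\sum_{0\leq l<\min(i,k-\ell)}\!\!2^{\gamma(l+1)}\leq3m^2K_02^{\gamma\min(i,k-\ell)} .
\]

Define $v_0=0$ and $v_{i+1}=\frac32v_i+2r_i+3c$. One checks by induction on $i\leq k$ that $v_{i+1}$ bounds $S_\lambda$ of $\eta_i'$, $\Theta_i$ and $Q_{i,\nu}$. Indeed, the bounds for the earlier indices and \eqref{prod} give
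\begin{equation}\label{SE}
 S_\lambda(P_i^{\pm1})\leq v_i+r_i,\qquad S_\lambda(E_i)\leq v_i+r_i+c .
\end{equation}
By Lemma~\ref{parts}, the second bound also holds for $\eta_i'$ and $\Theta_i$. Since $j\leq h$ on $\Theta_i$, the terms of $\Theta_i$ satisfy
\begin{equation}\label{half}
 j\leq\tfrac12(v_i+r_i+c+\lambda d).
\end{equation}
In particular $R_\lambda(\Theta_i)\leq\frac12(v_i+r_i+c)$. Then \eqref{prod} yields $S_\lambda(A_i)\leq\frac32v_i+2r_i+2c$, and Lemma~\ref{shears} adds at most $1\le c$.

Since $2^\gamma>5/3$, one has $(3/2)^l2^{-\gamma\max(l,\ell)}\leq(9/10)^{\max(l,\ell)}$. The sum of the right-hand side over $l\geq1$ is $(\ell+9)(9/10)^\ell$. Solving the recursion with $l=k-i$, one gets
\[
 v_k\leq4m^2K_0(\ell+9)(9/10)^\ell\,2^{\gamma k}+6c\,(3/2)^k .
\]
Together with the bound on $r_k$ and \eqref{choice}, this gives
\begin{equation}\label{vk}
 v_k+r_k\leq(K_0/15+6c)\,2^{\gamma k}.
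\end{equation}

Now take a term of $A_k$, of degree $d$ and order $j$. It comes from a term of $\Theta_k$ of degree $d_1$, a term of $T$, and a term of $P_k^{-1}$ of degree $d_2$. Here $d_1+d_2\leq d<2^{k+1}\leq2d_1$, so $d_1/2+d_2\leq3d/4$. By \eqref{half},
\begin{align*}
 j+1&\leq\tfrac12(v_k+r_k+c+\lambda d_1)+c+(r_k+\lambda d_2)+1\\
 &\leq\tfrac34\lambda d+\tfrac32(v_k+r_k)+\tfrac52c .
\end{align*}
By \eqref{choice}, $\lambda d\leq\frac{16}{15}K_0d^\gamma$. With \eqref{vk} and $2^k\le d$, the last expression is at most $(\frac45K_0+\frac1{10}K_0+12c)d^\gamma=K_0d^\gamma$. This proves \eqref{claim}.

Note that $\lambda2^{k+1}\leq C2^{\gamma k}$, and that the first bound in \eqref{SE} also holds for the partial products of the factors of $P_k^{\pm1}$. Thus all terms of degree less than $2^{k+1}$ that occur at step $k$ satisfy
\begin{equation}\label{Hk}
 h+j\leq C2^{\gamma k}.
\end{equation}
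Consequently $Y,\Theta,P^{\pm1}$ satisfy condition a) of admissibility.

\emph{Step 3: convergence.} Fix $s$. Choose $\rho_0,\delta_0$ for which $W,T,U$ have finite norms, and put $\rho_k=\rho_0(1+2^{-k})/2$. Suppose that $\delta_k\le\delta_0$ has been found such that $\eta_i,\eta_i',\Theta_i,Q_{i,\nu}$ have norms at most $2^{-i}$ at $(\rho_k,\delta_k)$, for all $i<k$.

The operator $[P_k^{\pm1}]_{<2^{k+1}}$ is obtained by multiplying $m^2k$ factors of bounded norm, truncating after each product. A bounded number of further products, and one use of each of Lemmas~\ref{parts} and~\ref{shears}, then give $\eta_k,\eta_k',\Theta_k,Q_{k,\nu}$. Share the loss $\rho_k-\rho_{k+1}$ equally among these products. By \eqref{Hk} and Proposition~\ref{est}, each operation costs a factor of at most $\exp(C(k+1)2^{\gamma k})$. So all these objects have norm at most
\[
 \Lambda_k=\exp\big(C(k+1)^22^{\gamma k}\big)
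\]
at $(\rho_{k+1},\delta_k)$. Since $\eta_k,\eta_k',\Theta_k,Q_{k,\nu}$ are $O(2^k)$, their norms are at most $2^{-k}$ at $(\rho_{k+1},\delta_{k+1})$, where
\begin{equation}\label{shrink}
 \delta_{k+1}=\delta_k\,(2^k\Lambda_k)^{-1/2^k}.
\end{equation}
As $\gamma<1$, the sequence $\delta_k$ has a positive limit $\delta_\infty$. Hence $Y$ and $\Theta$ have finite norms at $(\rho_0/2,\delta_\infty)$. At the same parameters, $[P^{\pm1}]_{<2^k}=[P_k^{\pm1}]_{<2^k}$ has norm at most $\Lambda_k$. So $P^{\pm1}$ has norm at most $C+\sum_{k\geq1}\Lambda_k2^{-2^{k-1}}<\infty$ at $(\rho_0/2,\delta_\infty/2)$.
\end{proof}

The linear system $Lv=0$ is flat with $m$ outputs, that is, the cokernel of $L$ is free of rank $m$, exactly when there are operators $W,T,M$ such that
\begin{equation}\label{H}
 TW+ML=I_p,\qquad WT=I_m,\qquad LT=0 .
\end{equation}
Its flat output is then $Wv$, and $T$ is its parametrization.

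\begin{theorem}\label{local}
Let $\bar w=0$ be a solution of the analytic system \eqref{pde} near $\Omega$.
\begin{enumerate}[1)]
\item If \eqref{pde} is flat of infinite order along $\bar w$ with $m$ flat outputs, then the linearization $[L]_{<1}$ along $\bar w$ satisfies \eqref{H} with operators over $\cO[D]$.
\item If $m\geq2$ and \eqref{H} holds modulo $[F]$ with operators over $\cA[D]$, then \eqref{pde} is flat of infinite order along $\bar w$ with $m$ flat outputs.
\end{enumerate}
\end{theorem}

\begin{remark}
The flat output $Y$ is given by the iteration in Step~1 of Lemma~\ref{kam}, and $\Phi$ by formula \eqref{newton} below. Each step doubles the number of known degrees. It uses only differentiation and algebraic operations on the Taylor coefficients of $F,W,T,M$. No differential equation has to be solved.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{local}]
\emph{(Necessity)} Take the parts of degree one in item 1) of Definition~\ref{def}. They give \eqref{H} for $[L]_{<1}$, with $W=[Y']_{<1}$ and $T=[\Phi']_{<1}$.

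\emph{(Sufficiency)} Take $Y,\Theta,P$ and $\gamma$ from Lemma~\ref{kam} and its proof. Put
\[
 X=I-TW-ML,\qquad B=TP^{-1},\qquad G=(I+B\Theta)M .
\]
The coefficients of $X$ lie in $[F]$, and $B,G$ are admissible with the same exponent $\gamma$. From \eqref{exact} and \eqref{H}, one gets
\begin{gather}
 I=BY'+GL+(I+B\Theta)X,\label{left}\\
 Y'B\equiv I,\qquad LB\equiv0\qquad\text{modulo }J.\label{right}
\end{gather}

\emph{The formal inverse.} Consider the homomorphism $g\mapsto g\circ Y$ from series in $y$ to series in $w$ modulo $J$. The part of degree zero of \eqref{left} shows that $w\equiv[B]_{<1}Y+O(2)$ modulo $J$. By successive approximation, the homomorphism is surjective.

For a polynomial $\varphi(x)\in\RR^m$, the derivation $f\mapsto f'B\varphi$ preserves $J$ and sends $D^\alpha Y$ to $D^\alpha\varphi$ modulo $J$, by \eqref{right}. So the kernel is stable under $g\mapsto g'\varphi$. If the lowest degree in $g\neq0$ is $d\geq1$, then the lowest degree in $g'\varphi$ is $d-1$ for some $\varphi$. A nonzero kernel would therefore contain a series with a nonzero term of degree zero. This is impossible, since $Y$ and the elements of $J$ are $O(1)$. Thus the homomorphism is bijective, and the preimage $\Phi$ of $w$ satisfies item 1) of Definition~\ref{def}.

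\emph{Admissibility of $\Phi$.} Linearizing $Y\circ\Phi=y$ and $F\circ\Phi=0$, and using \eqref{left}, one finds $\Phi'=B\circ\Phi$. The terms of degree $d-1$ of $B\circ\Phi$ have order at most $Cd^\gamma$. Hence the terms of degree $d$ of $\Phi$ have height at most $Cd^\gamma$.

Let $\Phi^k=[\Phi]_{<2^k}$ and $\Delta_k=\Phi^{k+1}-\Phi^k$. By Taylor's formula, modulo $O(2^{k+1})$,
\[
 y-Y\circ\Phi^k=(Y'\circ\Phi^k)\Delta_k,\qquad -F\circ\Phi^k=(L\circ\Phi^k)\Delta_k .
\]
In particular $F\circ\Phi^k=O(2^k)$, and so $X\circ\Phi^k=O(2^k)$. Then \eqref{left} gives
\begin{equation}\label{newton}
 \Delta_k=\big[(B\circ\Phi^k)(y-Y\circ\Phi^k)-(G\circ\Phi^k)(F\circ\Phi^k)\big]_{<2^{k+1}} .
\end{equation}
Only the terms of $B$ and $G$ of degree less than $2^k$ contribute, and they have order at most $C2^{\gamma k}$.

Fix $s$. By Proposition~\ref{est}, there are $\rho_*,\delta_*$ such that, in the norm with indices $(s+4,\rho_*,\delta_*)$, the operators $B,G$ have finite norms and $\|D^\alpha Y\|,\|D^\alpha F\|\leq C|\alpha|!^{s+8}$. Put $\rho_k=\rho_*(1+2^{-k})/2$ and $\delta_0=1$. Assume inductively that
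\[
 \|D^\alpha\Delta_i\|_{s,\rho_k,\delta_k}\leq2^{-i-1}\delta_*\rho_*|\alpha|!^{s+4}\qquad\text{for all }\alpha\text{ and all }i<k .
\]
Then \eqref{subst} applies to $\Phi^k$, and \eqref{newton} gives $\|\Delta_k\|_{s,\rho_k,\delta_k}\leq\exp(C(k+1)2^{\gamma k})$. Since $\gamma\geq1/2$, item 1) of Proposition~\ref{est} yields
\[
 \|D^\alpha\Delta_k\|_{s,\rho_{k+1},\delta_k}\leq\exp\big(C(k+1)2^{\gamma k}\big)|\alpha|!^{s+4}.
\]
Because $\Delta_k=O(2^k)$, a reduction of $\delta_k$ as in \eqref{shrink} closes the induction and keeps $\lim\delta_k>0$. Hence $\Phi$ is admissible.

\emph{Item 2) of Definition~\ref{def}.} Let $w$ be a small solution and $e=\Phi(Y(w))-w$. Then $w+e$ is a solution and $Y(w+e)=Y(w)$. After changing $s$ and $\varepsilon$, one may assume that $w$ and $e$ are both $(s,\varepsilon)$-small. Since $X$ vanishes along $w$, identity \eqref{left} gives $e=-\Gamma(w,e)$, where
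\[
 \Gamma=B\big(Y(w+e)-Y(w)-Y'e\big)+G\big(F(w+e)-F(w)-Le\big).
\]
This is an admissible series in $(w,e)$, and each of its monomials has at least two factors $e_{i,\alpha}$.

Fix a point $x_0$ of the domain. On Taylor series at $x_0$, use the submultiplicative norm
\[
 |v|_\tau=\sum_\alpha\frac{|\partial^\alpha v(x_0)|\,\tau^{|\alpha|}}{\alpha!\,|\alpha|!^{s-1}} .
\]
Take $\tau_0$ small, independently of $x_0$ and $\varepsilon$. Then $|\partial^\alpha w|_{\tau_0},|\partial^\alpha e|_{\tau_0}\leq C\varepsilon|\alpha|!^{s+1}$, and the coefficients of $\Gamma$ satisfy $|c|_{\tau_0}\leq2^N\sup_{\Omega_\rho}|c|$, where $\rho$ is such that $\|\Gamma\|_{s+1,\rho,\delta}<\infty$. Put $\tau_k=\tau_0(1+2^{-k})/2$ and $a_k=|e|_{\tau_k}$. From $\sup_n n^s\theta^n\leq(s/(1-\theta))^s$ for $0<\theta<1$, one obtains
\[
 |\partial^\alpha e|_{\tau_{k+1}}\leq(C|\alpha|2^k)^{s|\alpha|}a_k\qquad(\alpha\neq0).
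\]
In each term of $\Gamma$ of degree less than $2^{k+1}$, apply this to two of the factors $\partial^\alpha e$. Bound all other factors and terms by smallness. The result is
\[
 a_0\leq C_0\varepsilon,\qquad a_{k+1}\leq\Lambda_ka_k^2+(C_0\varepsilon)^{2^{k+1}},
\]
now with $\Lambda_k=\exp(C(k+1)2^{\gamma k})$. Thus $a_k\leq(C_k\varepsilon)^{2^k}$, where $C_{k+1}=C_k(2\Lambda_k)^{1/2^{k+1}}$. The sequence $C_k$ is bounded, so $e(x_0)=0$ when $\varepsilon$ is small enough.
\end{proof}

One now turns to the generic statement, and $\bar w$ is no longer normalized to zero. Let $\cP$ be a ring of analytic functions, each depending on finitely many variables, on the set of jets lying over an open subset of a finite jet space. Assume that $\cP$ contains the polynomials and the $F_i$, and is closed under partial derivatives. Call \eqref{pde} \emph{irreducible} if the quotient $\cB$ of $\cP$ by the ideal of all $D^\alpha F_i$ is an integral domain. Let $K$ be the fraction field of $\cB$. The \emph{linearized module} is
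\[
 \cM=\cD^{1\times p}/\cD^{1\times q}L,\qquad\cD=K[D],
\]
and its rank is the \emph{rank} of the system. Solutions are understood to have their jets in the domain of $\cP$.

\begin{theorem}\label{generic}
Let \eqref{pde} be an irreducible analytic system of rank $m\geq2$. There is a nonzero $\sigma\in\cB$ with the following property. For every box $\Omega$ and every analytic solution $\bar w$ near $\Omega$ along which $\sigma$ has no zero, \eqref{pde} is flat of infinite order along $\bar w$ \emph{if and only if} $\cM$ is projective. In that case it has $m$ flat outputs.
\end{theorem}
\begin{proof}
\emph{(Sufficiency)} If $\cM$ is projective, it is free by Theorem~\ref{stafford}. So \eqref{H} holds over $\cD$. Let $\sigma$ be a common denominator of $W,T,M$, and lift these operators to $\cP[1/\sigma]$. Along a solution where $\sigma$ has no zero, the lifts belong to $\cA[D]$ and satisfy \eqref{H} modulo $[F]$. Theorem~\ref{local} applies.

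\emph{(Necessity)} Suppose that $\cM$ is not projective, and take $i\geq1$ with $\mathrm{Ext}^i(\cM,\cD)\neq0$. Let $L_1=L,L_2,\dots,L_{i+1}$ be the first matrices of a free resolution of $\cM$. By Proposition~\ref{genfree}, choose $\sigma$ such that all $L_l$ and $L_l^*$ have free cokernels over $\cB_\sigma$. The complex of the $L_l$ and the adjoint complex then split as complexes of $\cB_\sigma$-modules. Hence their homology is projective over $\cB_\sigma$ and commutes with base change.

A projective module over a domain is locally free of its generic rank. It therefore vanishes after the base change $\cB_\sigma\to\cO$ given by $\bar w$ exactly when it vanishes over $K$. So the $L_l$ evaluated along $\bar w$ begin a free resolution of the cokernel $\cM_0$ of the linearization along $\bar w$, and $\mathrm{Ext}^i(\cM_0,\cO[D])\neq0$. Thus $\cM_0$ is not free, and item 1) of Theorem~\ref{local} excludes flatness of infinite order.
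\end{proof}

\begin{remark}\label{exist}
If $L$ has a right inverse $M$ over $\cD$, then $\cM\oplus\cD^q\cong\cD^p$, so $\cM$ is projective of rank $p-q$. Include the denominators of $M$ in $\sigma$. Then analytic solutions with $\sigma\neq0$ exist as soon as there is a formal power series solution with $\sigma\neq0$ at its base point.

Indeed, let $w^0$ be its Taylor polynomial of degree $n$, and put $w^{k+1}=w^k-M(w^k)F(w^k)$. The residual $F(w^{k+1})$ is quadratic in finitely many derivatives of $F(w^k)$. Let $a_k$ be the supremum of $|F(w^k)|$ on the polydisc of radius $\rho(1+2^{-k})$. Cauchy's inequality gives $a_{k+1}\leq(C2^k/\rho)^ca_k^2$, with $c$ independent of $n$, whereas $a_0$ is at most a constant times $\rho^{n-r}$. For $n$ large and then $\rho$ small, the iteration converges to an analytic solution with $\sigma\neq0$.
\end{remark}

\begin{corollary}\label{control}
Consider \eqref{dcs} with $m\geq2$, where $f$ and the $g_i$ are analytic on a connected open set. Suppose that the iterated Lie brackets of $g_1,\dots,g_m$ span $\RR^n$ at some point. Then there is a nonzero function $\sigma$ of finitely many jet variables such that \eqref{dcs} is flat of infinite order, with $m$ flat outputs, along every analytic trajectory on a box where $\sigma$ has no zero. Such trajectories exist.
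\end{corollary}
\begin{proof}
Here $x=(t,\xi)$ and $w=(z,u)$. Let $\cP$ consist of the functions that are analytic on the domain of $f$ and polynomial in the other jet variables. The equations and their derivatives eliminate the time derivatives of $z$. So $\cB$ is a domain, with free coordinates $t$, $\xi$, $\partial_\xi^\alpha z$ and $\partial_t^k\partial_\xi^\alpha u$. One has $L=(D_t-A,-g_1,\dots,-g_m)$, where $A=f'+\sum u_ig_i'$ has entries in the Noetherian ring $\mathcal S=K[D_\xi]$.

Let $\cN$ be the set of columns in $\mathcal S^n$ that belong to $L\cD^{n+m}$. It is a finitely generated right $\mathcal S$-module and contains the $g_i$. It is stable under
\[
 \nabla b=(D_t-A)b-bD_t=b_t-Ab,
\]
where $b_t$ is obtained by applying $D_t$ to the coefficients of $b$.

Fix $i$, and let $\partial_k$ be the partial derivative with respect to the coordinate $\partial_t^ku_i$, acting on coefficients. It commutes with $D_\xi$. For large $k$ it annihilates the generators of $\cN$, and hence preserves $\cN$. Since $[\partial_k,\nabla]=\partial_{k-1}$ for $k\geq1$, all $\partial_k$ preserve $\cN$, and so does $[\partial_0,\nabla]$. On a vector field $b(z)$, this last operator gives $b'g_i-g_i'b=[g_i,b]$. Therefore $\cN$ contains all iterated brackets of the $g_i$, and hence the unit columns.

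Thus $L$ has a right inverse. Theorem~\ref{generic} and Remark~\ref{exist} apply, since the free coordinates of a formal solution can be prescribed at will.
\end{proof}

In particular, the corollary covers every analytic pair $g_1,g_2$ that satisfies the first condition of \cite[Theorem~3]{SPR}, with no counterpart of the second condition. The next result shows that the assumption $m\geq2$ cannot be dropped.

\begin{proposition}\label{rankone}
Suppose that \eqref{H} holds modulo $[F]$ over $\cA[D]$ with $m=1$, and that \eqref{pde} is flat of infinite order. Then $\Phi$ has finite height. The system $\dot w_2=\dot w_1^2$ has a free linearized module of rank one, and it is not flat of infinite order along any analytic solution with $\ddot w_1\neq0$.
\end{proposition}
\begin{proof}
By item 1) of Theorem~\ref{local}, there is a single flat output. Put $V_1=(Y'T)\circ\Phi$ and $V_2=(W\circ\Phi)\Phi'$. Since $(L\circ\Phi)\Phi'=0$, one has $\Phi'=(T\circ\Phi)V_2$, and hence $V_1V_2=1$. The terms of degree zero of $V_1,V_2$ thus have order zero, and all their terms satisfy $j\leq C(d+1)^\gamma$ with $\gamma<1$.

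If some term had positive order, the ratio $j/d$ would have a positive maximum $\lambda$ over the terms of $V_1$ and $V_2$ with $d\geq1$. The finitely many terms of $V_i$ with $j=\lambda d$ form a polynomial in commuting symbols $D_1,\dots,D_N$, over a domain. The product of these two polynomials is $1$, although one of them is not constant. So $V_2$ has order zero, and $\Phi'$ has finite order. Hence $\Phi$ has finite height.

For the system in the statement, $L=(-2\dot w_1D,\,D)$. Take $W=(-2\dot w_1,\,1)$. Since $L-DW=(2\ddot w_1,\,0)$, the matrix with rows $W$ and $L$ is invertible where $\ddot w_1\neq0$, which gives \eqref{H}. Suppose that $\Phi$ has finite height, and let $y^{(r)}$ be the highest derivative that occurs in it. The coefficient of $(y^{(r+1)})^2$ in $F\circ\Phi=0$ shows that $\Phi_1$ does not depend on $y^{(r)}$. The coefficient of $y^{(r+1)}$ then shows the same for $\Phi_2$, a contradiction.
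\end{proof}

Two applications outside the class \eqref{dcs} follow.

\begin{example}
Let $N\geq2$, and let $\bar w$ be an analytic map into $\RR^p$, defined near $\Omega$. Assume that it is \emph{free}, that is, the vectors $\partial_i\bar w$ and $\partial_i\partial_j\bar w$, $i\leq j$, are independent at each point. The immersions that induce the same metric as $\bar w$ are the solutions of
\[
 F_{ij}=\partial_iw\cdot\partial_jw-\partial_i\bar w\cdot\partial_j\bar w=0,\qquad i\leq j .
\]
As observed by Nash \cite{Nash},
\[
 L_{ij}v=D_i(\partial_jw\cdot v)+D_j(\partial_iw\cdot v)-2\,\partial_i\partial_jw\cdot v .
\]
Complete the vectors above to an analytic frame of $\RR^p$ over $\Omega$ with vectors $\nu_l(x)$, and put $Wv=(\partial_iw\cdot v,\ \nu_l\cdot v)$. The square matrix obtained by stacking $W$ and $L$ is then invertible over $\cA[D]$. Hence \eqref{H} holds with $m=p-N(N+1)/2\geq2$.

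By Theorem~\ref{local}, the isometric immersions that are close to $\bar w$ in a Gevrey class are parametrized, without integration and without repetition, by $m$ arbitrary functions. For a free surface in $\RR^5$, two functions are needed.

Infinite order is unavoidable here. Suppose that $\Phi$ has finite height $r$ and depends on $y_{l,\beta}$ with $|\beta|=r$. The coefficient of $(D_1y_{l,\beta})^2$ in $F_{11}\circ\Phi$ is then $|\partial\Phi/\partial y_{l,\beta}|^2\neq0$, which is impossible.
\end{example}

\begin{example}
The vacuum Einstein constraints for a Riemannian metric $g$ and a symmetric tensor $\pi$ in dimension three are
\[
 \mathrm{Scal}(g)-|\pi|^2+\tfrac12(\mathrm{tr}\,\pi)^2=0,\qquad\nabla_j\pi^{ij}=0 .
\]
Thus $p=12$ and $q=4$. Let $\cP$ consist of the functions that are analytic in $g$ and polynomial in the other variables. The equations can be solved for $\partial_3^2g_{11}$ and $\partial_3\pi^{i3}$, so the system is irreducible and the remaining jets are free.

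The solutions of the adjoint of the linearized system are called Killing initial data. Two facts about them are taken from \cite{BCS}. Their equations express all second derivatives of the unknowns in terms of the first jet. Moreover, there are smooth vacuum data that admit no nonzero Killing initial data on any open subset.

By the first fact, the cokernel $\cN$ of $L^*$ over $\cB[D]$ is finitely generated over $\cB$. If $K\otimes\cN\neq0$, then all fibers of $\cN$ are nonzero, by Nakayama's lemma. Pull $\cN$ back along the smooth data of the second fact. On the open set where the fiber dimension is minimal, one obtains a nonzero vector bundle with a flat connection. The local flat sections of its dual are Killing initial data, a contradiction.

Hence $K\otimes\cN=0$, and $L$ has a right inverse. By Theorem~\ref{generic} and Remark~\ref{exist}, the constraints are flat of infinite order, with eight flat outputs, along generic analytic vacuum data. The vacuum data that are close to these in a Gevrey class are therefore given by eight free functions through pointwise formulas, and they can be glued as in Remark~\ref{steer}.
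\end{example}

\section{Conclusion}

For irreducible analytic systems of rank at least two, generic flatness of infinite order is decided by the linearized system alone. For control-affine systems with at least two bracket-generating control fields, it holds for every analytic drift, including drifts that are partial differential operators.

The results are local near an analytic solution, and the formulas depend on that solution and on the independent variables. They do not decide flatness of finite order. Two questions are left open for $N\geq2$. The first is whether a differential right inverse of the linearization, together with $p-q\geq2$, suffices along every analytic solution near which that inverse is defined, and not only along generic ones. The second is whether boundary conditions can be built into the parametrization.

\end{document}
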